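\documentclass[a4paper,11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\val}{\mathrm{val}}

\title{Score-based Search in Additive Noise Models:\\ Every Landscape Occurs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal graph of an additive noise model can be found by optimizing a likelihood score, which is a sum of local scores, one for each node and its parents. Exhaustive optimization is expensive, so greedy search is used in practice. It has been an open problem whether this, or any other shortcut, can be guaranteed to work when the model is correct. We show that it cannot. Up to a term depending only on the number of parents, every table of numbers with a unique best ordering is exactly the table of population local scores of an identifiable additive noise model with smooth, additive edge functions. Consequently, a score-based algorithm on $d$ variables must in the worst case evaluate all $d2^{d-1}$ local scores. One that evaluates a vanishing fraction of them does essentially no better than the worst ordering. On the same models, fewer than $d^2$ residual independence tests recover the graph. We also prove exponential lower bounds for the Gaussian likelihood score in causal additive models with Gaussian noise, and for every score computed from the distribution of the least squares residuals.
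\end{abstract}

\section{Introduction}
A central task of causal inference is to recover the directed acyclic graph (DAG) behind a set of variables on which one cannot experiment. Conditional independences determine at most the Markov equivalence class of this graph. Additive noise models (ANMs), in which each variable is a function of its parents plus independent noise, allow more. Apart from exceptional cases such as the linear Gaussian one, their DAG is determined by the joint distribution \citep{Shi06,Hoy09,Pet14}.

There are two classical ways of turning this fact into a method. The first is regression with subsequent independence tests (RESIT; \citealp{Moo09,Pet14}). The second gives each DAG a likelihood score, and so replaces multivariate independence testing by univariate density estimation. \citet{NB16} proved its consistency for nonparametric noise, \citet{Kpo14} treated two variables, and \citet{Bue14} treated additive functions with Gaussian noise. These results concern the global optimum of the score. \citet{NB16} name the cost of exhaustive search as a major open challenge, and point out that greedy search comes without a guarantee. \citet{Ara24} notes the same gap for the algorithm of \citet{Bue14}. The question matters in practice: in the benchmark of \citet{Suh26}, search with local scores is the most accurate approach, and evaluating these scores is its bottleneck.

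There are good reasons to hope for a guarantee. For Markov equivalence classes, greedy search is consistent under faithfulness \citep{Chi02}, also in nonparametric models \citep{Ara24}. Efficient score-based orderings are available for linear non-Gaussian models \citep{Hyv13}, for equal noise variances \citep{Gao20} and for trees \citep{Jak22}. For general ANMs, under regularity conditions, the ordering can be found in $O(d^2)$ steps by RESIT or from derivatives of the log-density \citep{Rol22,Mon23}. Finally, the negative log-likelihood of an ordering equals, up to a constant, the total mutual information between its residuals and their regressors. Scoring and independence testing thus appear to use the same information.

We show that nevertheless no guarantee is possible. Correctness of the model places no restriction at all on the score landscape over orderings (Theorem~\ref{thm:univ}). This determines the worst-case number of local scores that are needed, namely all of them, and it separates scoring from independence testing exponentially (Theorem~\ref{thm:query}). Changing to the Gaussian likelihood, or to any other functional of the residual distribution, does not remove the exponential cost (Theorems~\ref{thm:gauss} and~\ref{thm:resid}).

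The closest earlier result is the NP-hardness of large-sample Bayesian network learning \citep{Chi04}. It concerns sparsest representations of distributions generated with hidden variables. Our bounds need no complexity assumption, and our models are correctly specified, faithful and identifiable. \citet{Zha24} prove exponential lower bounds on the number of conditional independence tests by hiding one exceptional query. We use the same standard device once the models have been constructed. The construction itself borrows the realization of entropy functions by shared independent variables \citep{Yeu91} and the collision bound for random affine maps \citep{Car79}.

Section~2 fixes the notation and the class of algorithms. Section~3 contains the main theorem and its consequences, and Section~4 treats other scores. All proofs are given in the appendix.

\section{The Setting}
We observe real random variables $X=(X_1,\dots,X_d)$ with $d\ge2$. We work at the population level, so that none of the difficulties below are due to estimation error.

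\subsection{Notation and Definitions}
Let $V=\{1,\dots,d\}$ and $X_S=(X_j)_{j\in S}$. The vector $X$ follows an \emph{ANM} with DAG $D$ if $X_k=f_k(X_{\pa_D(k)})+\epsilon_k$ for Borel functions $f_k$ and independent noise terms $\epsilon_k$. It follows a \emph{causal additive model (CAM)} if moreover
\begin{align*}
X_k=\sum_{j\in\pa_D(k)}f_{kj}(X_j)+\epsilon_k,\qquad k=1,\dots,d .
\end{align*}
We write $H$ for entropy, $I$ for mutual information and $\mathrm{SHD}$ for the structural Hamming distance. Smooth means infinitely differentiable.

Let $\Q=\{(k,S):k\in V,\ S\subseteq V\setminus\{k\}\}$. This set has $N=d2^{d-1}$ elements. A \emph{table} is a function $w:\Q\to\R$, and $\one_e$ is the indicator table of $e\in\Q$. An \emph{ordering} $\pi$ of $V$ defines a complete DAG $D_\pi$ and a \emph{chain}
\begin{align*}
\Q_\pi=\big\{(\pi(i),\{\pi(1),\dots,\pi(i-1)\}):i=1,\dots,d\big\}.
\end{align*}
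Its \emph{total} is $w(\pi)=\sum_{e\in\Q_\pi}w(e)$. The \emph{margin} of $w$ is the difference between the totals of the second best and the best ordering, where smaller is better. Adding a function of $|S|$ to a table shifts all totals by the same amount.

\subsection{Score-based search}
Fix a regression class $\mathcal F$ of Borel functions on $\R^d$. We assume that it contains all additive functions with smooth components, and that it is closed under positive rescaling of the values and of each argument. Examples are all Borel functions, all smooth functions, or all smooth additive functions. Let $\mathcal F_S$ consist of the members that depend only on $x_S$.

Maximizing the expected log-likelihood of a residual over all noise densities gives minus its entropy. The population version of the score of \citet{NB16}, with its sign reversed and no bound imposed on the fitted model, is therefore the sum of the \emph{local scores}
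\begin{align}\label{eq:local}
h(k,S)&=\inf_{f\in\mathcal F_S}H\big(X_k-f(X_S)\big)\notag\\
&=H(X_k\mid X_S)+\inf_{f\in\mathcal F_S}I\big(X_k-f(X_S);X_S\big).
\end{align}
The quantity
\begin{align*}
\loss(D)=\sum_{k=1}^d h(k,\pa_D(k))-H(X)
\end{align*}
is the Kullback--Leibler distance from the true distribution to the ANMs with DAG $D$ and functions in $\mathcal F$.

A \emph{score-based algorithm} chooses pairs $(k,S)$ adaptively, receives their local scores exactly, and then returns a DAG $\hat D$. It may use randomness and unlimited computation. This covers hill climbing over DAGs or orderings, with or without restarts, as well as simulated annealing, integer programming and dynamic programming. An edge penalty is known to the algorithm and carries no further information. Methods that inspect the joint distribution of residuals and regressors are not covered.

The conditional entropies in \eqref{eq:local} sum to $H(X)$ along every chain. For complete orderings, the score therefore measures only the dependence of the residuals. A single local score, however, does not reveal how it splits into the two terms. We will see that this makes an exponential difference.

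\section{Theoretical Results}
Our main result is that every table with a unique best ordering occurs.

\begin{theorem}\label{thm:univ}
There is a constant $C_d$ with the following property. Let $w$ be a table with margin $\Delta>0$ and best ordering $\pi_0$, and let $K\ge C_d\|w\|_\infty$. Then there is a CAM with DAG $D_0=D_{\pi_0}$ such that:
\begin{enumerate}
\item[(i)] $h(k,S)=K2^{-|S|}+w(k,S)$ for all $(k,S)\in\Q$.
\item[(ii)] If $(k,S)\notin\Q_{\pi_0}$ and $S\neq\varnothing$, then $I(X_k-f(X_S);X_S)\ge\Delta/(2d)$ for every Borel function $f$.
\item[(iii)] The distribution is faithful to $D_0$, and it does not follow an ANM with any other DAG.
\end{enumerate}
The edge functions are smooth with compact support. The noise of the source node is a finite mixture of Gaussians, and all other noise terms are Gaussian.
\end{theorem}

In particular, $\loss(D_\pi)=w(\pi)-w(\pi_0)$ for every ordering $\pi$. Some offset is unavoidable in (i), because local scores cannot increase with $S$.

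As an illustration, let $w$ equal $-1-1/d$ on the chain of $(1,\dots,d)$, $-1$ on the chain of $(d,\dots,1)$, and $0$ elsewhere. A pair from the first chain forces node $1$ to precede node $d$, and a pair from the second forces the opposite. Any third ordering thus meets at most one of the two chains, in at most $d-2$ pairs, and has total greater than $-d$. For large $K$ every incomplete DAG scores worse than every complete one. The second best of all DAGs is then the true DAG with every edge reversed. It is a strict local optimum for any search whose moves leave at least one parent set unchanged.

We now turn to arbitrary algorithms. Let $\mathcal M_d$ be the class of models supplied by Theorem~\ref{thm:univ} for tables with margin at least $2d$.

\begin{theorem}\label{thm:query}
\leavevmode
\begin{enumerate}
\item[(a)] A deterministic score-based algorithm that returns $D_0$ for every model in $\mathcal M_d$ evaluates all $N=d2^{d-1}$ local scores on one of them.
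\item[(b)] For every $\varepsilon\in(0,1)$ there are $N$ models in $\mathcal M_d$ with the following property. If one of them is drawn uniformly, then every score-based algorithm making at most $M$ evaluations satisfies
\begin{align*}
\PP\Big(\loss(\hat D)<(1-\varepsilon)\max_\pi\loss(D_\pi)\Big)&\le\frac{M+d}{N},\\
\E\,\mathrm{SHD}(\hat D,D_0)&\ge\Big(\frac14-\frac MN\Big)\binom d2 .
\end{align*}
\item[(c)] For every model in $\mathcal M_d$, the ordering step of RESIT finds $\pi_0$, and hence $D_0$, with $d(d+1)/2-1$ regressions and independence tests. Each test only has to distinguish mutual information $0$ from mutual information at least $1$.
\end{enumerate}
\end{theorem}

Dynamic programming over subsets finds the optimum from the $N$ local scores \citep{Sil06}. By (a), its number of evaluations cannot be reduced even by one. By (b), randomization or approximation saves at most a constant factor.

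\begin{remark}
If $\mathcal F$ consists of all Borel functions, independent regressors do not change a local score. Padding an $m$-node model with independent variables thus shows that $m2^{m-1}$ evaluations are needed when all in-degrees are below $m$. This is superpolynomial as soon as $m/\log d\to\infty$.
\end{remark}

\section{Other Scores}
One may hope that a different score, or knowledge of the noise family, avoids the problem. We consider two such possibilities.

\subsection{The Gaussian Likelihood}
If the noise is known to be Gaussian, the local score becomes
\begin{align*}
g(k,S)=\tfrac12\log\inf_{f\in\mathcal F_S}\E\big(X_k-f(X_S)\big)^2 .
\end{align*}
This is the score of \citet{Bue14}. Among Gaussian CAMs with nonconstant, three times differentiable edge functions, a model whose edge functions are all nonlinear has an identifiable DAG \citep[Lemma~1]{Bue14}. For this score we can prescribe a cost for each set of predecessors, to any precision.

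\begin{theorem}\label{thm:gauss}
For all $L,\tau>0$ there is a table $b$, with the same total for all orderings, such that the following holds. Let $\pi_0$ be an ordering. Let $\gamma$ assign a number in $[0,L]$ to each $S\subseteq V$, with $\gamma(S)=0$ if $|S|\le1$ or $S$ is an initial segment of $\pi_0$. Then there is a CAM with DAG $D_{\pi_0}$, smooth nonlinear edge functions and Gaussian noise at every node such that
\begin{align*}
|g(k,S)-b(k,S)-\gamma(S)|\le\tau\qquad\text{for all }(k,S)\in\Q .
\end{align*}
In particular, let $d\ge4$ and suppose that local scores may be reported with an error of up to $\tau$. For every algorithm making at most $M$ evaluations there are such a model and such reports for which
\begin{align*}
\PP\big(\text{the score of $\hat D$ exceeds the optimum by less than }L-2d\tau\big)\le\frac{M+1}{\binom{d}{\lfloor d/2\rfloor}} .
\end{align*}
\end{theorem}

Here $L$ can be arbitrarily large and $\tau$ arbitrarily small.

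\subsection{Arbitrary Functionals of the Residuals}
The implementation of \citet{NB16} first fits a regression and then estimates the entropy of the residual. Its population version is $H(X_k-\E[X_k\mid X_S])$. One could equally use the Fisher information of the residual, or its distance from normality. The next result covers all these choices at once.

\begin{theorem}\label{thm:resid}
Suppose that evaluating $(k,S)$ returns the entire distribution of $X_k-\E[X_k\mid X_S]$. Let $N'=\lceil d/2\rceil\binom d{\lfloor d/2\rfloor}$. There are $N'$ faithful ANMs with smooth functions and smooth, compactly supported noise densities, none of which follows an ANM with a second DAG, with the following property. If one of them is drawn uniformly, an algorithm making at most $M$ evaluations returns its DAG with probability at most $(M+1)/N'$.
\end{theorem}

\section{Conclusions}
We showed that the likelihood landscape of a correctly specified, identifiable ANM can be any landscape that a decomposable score defines on orderings, provided its optimum is unique. Consistency of the global optimum therefore cannot be extended to any search with subexponentially many local scores. Replacing independence tests by density estimates makes each step cheaper, but raises the worst-case number of steps from $O(d^2)$ to $d2^{d-1}$.

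These are worst-case statements about population scores. Our graphs are dense, and we have no bound on the derivatives of the edge functions that is uniform in $d$. The results do not contradict the good performance of greedy search on sparse or randomly drawn models. They show that an explanation of it has to use more than identifiability, faithfulness, additivity and differentiability. Whether a guarantee holds for random edge functions remains open.

\appendix
\section{Universality Proof}
Throughout this section $d$ is fixed. For the proof of Theorem~\ref{thm:univ} we relabel the nodes so that $\pi_0=(1,\dots,d)$, and we write $P_k=\{1,\dots,k-1\}$. Let $\Q^*$ be the set of pairs $(k,S)$ with $S\ne\varnothing$ and $S\ne P_k$.

The idea is to write the target as a positive combination of elementary tables. Each of these is, in units of $\log p$, the score table of a small system of digits modulo a prime $p$. We store the digits in the base-$p$ expansions of real variables. Each system is switched on with a probability of order $1/\log p$, so that the tables add up. A fixed point argument removes the remaining error.

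For $\varnothing\ne T\subseteq V$ let
\begin{align*}
c_T(k,S)=\one\{k\in T,\ S\cap T=\varnothing\}.
\end{align*}
For $e=(l,A)\in\Q^*$ put $O=V\setminus(A\cup\{l\})$ and $i^*=\max A$, and let
\begin{align*}
t_e^\circ=c_{O\cup\{l\}}+c_{O\cup\{l,i^*\}}+\sum_{i\in A}c_{O\cup\{l,i\}},\qquad t_e=t_e^\circ+\one_e .
\end{align*}
We call the tables $c_T$ and $t_e$ \emph{elementary}, and we set $c_T^\circ=c_T$.

\begin{lemma}\label{lem:cone}
The elementary tables span $\R^\Q$. For a suitable $C_d>2^d$, the table $u(k,S)=K2^{-|S|}+w(k,S)$ of Theorem~\ref{thm:univ} can be written as
\begin{align*}
u=\sum_Ta^*_Tc_T+\sum_{e\in\Q^*}a^*_et_e\qquad\text{with }a_T^*>0\text{ and }a_e^*\ge\Delta/d .
\end{align*}
\end{lemma}
\begin{proof}
Obtain $w'$ from $w$ by subtracting $\Delta/d$ on $\Q^*$. Then $\pi_0$ is still the best ordering. Let $\Psi(S)$ be the smallest total of $w'$ over the orderings of the set $S$, with $\Psi(\varnothing)=0$, and put
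\begin{align*}
a^*_{(k,S)}=w(k,S)-\Psi(S\cup\{k\})+\Psi(S).
\end{align*}
Since $\Psi(S\cup\{k\})\le\Psi(S)+w'(k,S)$, this is at least $\Delta/d$ on $\Q^*$. It vanishes for $S=\varnothing$. It also vanishes for $S=P_k$, because the initial segments of a best ordering are themselves ordered optimally.

M\"obius inversion gives numbers $\nu_T$ with $\Psi(V)-\Psi(S)=\sum_{\varnothing\ne T\subseteq V\setminus S}\nu_T$ for all $S$. Hence $\Psi(S\cup\{k\})-\Psi(S)=\sum_T\nu_Tc_T(k,S)$. Since $\sum_Tc_T(k,S)=2^{d-1-|S|}$, we obtain
\begin{align*}
u=\sum_T(2^{1-d}K+\nu_T)c_T+\sum_{e\in\Q^*}a_e^*(t_e-t_e^\circ).
\end{align*}
Now expand each $t_e^\circ$ into the $c_T$. All $\nu_T$ and $a_e^*$ are bounded by $\|w\|_\infty$ times a constant depending on $d$. The coefficients of the $c_T$ are therefore positive if $C_d$ is large enough. Finally, the span of the elementary tables contains every $w$ whose unique best ordering is $\pi_0$, and these form a nonempty open set.
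\end{proof}

We next realize each elementary table over the field $\Fp$. The coordinates of a vector over $\Fp$ are called its digits.

\begin{lemma}\label{lem:digits}
For every elementary table $t$ and every prime $p$ there are random vectors $Y_k\in\Fp^{m_k}$, $0\le m_k\le d+1$, such that for all $(k,S)\in\Q$:
\begin{enumerate}
\item[(D1)] $Y_k$ has $n_k=t(k,P_k)$ \emph{fresh} digits, which are jointly uniform and independent of $Y_{P_k}$. Each other digit is \emph{inherited}, that is, a function of $Y_j$ for a single $j<k$.
\item[(D2)] Given $Y_S$, the vector $Y_k$ is uniform on $p^{t^\circ(k,S)}$ points.
\item[(D3)] There are maps $g_j:\Fp^{m_j}\to\Fp^{m_k}$ such that $Y_k-\sum_{j\in S}g_j(Y_j)$ takes at most $p^{t(k,S)}$ values.
\item[(D4)] If $Y'$ is an independent copy of $Y$, then
\begin{align*}
\E\max_y\PP(Y_k-Y_k'=y\mid Y_S,Y_S')\le2p^{-t(k,S)} .
\end{align*}
\end{enumerate}
\end{lemma}
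\begin{proof}
For $t=c_T$, let all nodes of $T$ hold the same uniform digit, and let the other nodes hold nothing. The four properties are immediate.

For $t=t_e$ with $e=(l,A)$, take independent uniform digits $U$, $W$ and $B_i$, $i\in A$. They are held by the nodes of $O\cup\{l\}$, $O\cup\{l,i^*\}$ and $O\cup\{l,i\}$, respectively. For $k\ne l$ let $Y_k$ list the digits held by $k$. Let
\begin{align*}
Y_l=\Big((B_i)_{i\in A},\ U,\ W+U\sum_{i\in A}B_i\Big),
\end{align*}
which is a bijective function of all the digits. Knowing $Y_S$ is thus the same as knowing the digits held by members of $S$. There are $t^\circ(k,S)$ digits held by $k$ and by no member of $S$. This proves (D2), and also (D4) for $(k,S)\ne e$.

For (D4) at $e$, put $B=\sum_iB_i$. The pair $(Y_A,Y_A')$ determines $B,W,B',W'$ and is independent of $(U,U')$. The last two digits of $Y_l-Y_l'$ are $U-U'$ and $W-W'+UB-U'B'$. If $B\ne B'$, they are conditionally uniform on $\Fp^2$. Otherwise, which has probability $1/p$, the first is still uniform. This gives the bound $2p^{-2}$, and $t(e)=2$.

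For (D3) with $k\neq l$, subtract once each digit that is held in $S$. For $k=l$ there are three cases.
\begin{itemize}
\item If $S$ meets $O$, then one member of $S$ determines $Y_l$, and $t(l,S)=0$.
\item If $S=A$, or if $S\subseteq A\setminus\{i^*\}$, subtract the $B_j$ with $j\in S$. This leaves $|A\setminus S|+2=t(l,S)$ digits.
\item If $i^*\in S\subsetneq A$, pick $i\in A\setminus S$. Subtract each $B_j$, $j\in S$, from its own coordinate and add it to the coordinate of $B_i$. Subtract $W$ from the last coordinate. That coordinate now equals $U$ times the sum of the first $|A|$ coordinates. Hence at most $p^{|A\setminus S|+1}=p^{t(l,S)}$ values occur.
\end{itemize}

For (D1) with $k\ne l$, a digit is inherited if an earlier node holds it, and fresh otherwise. If $O$ contains a node $j<l$, then all digits of $Y_l$ are inherited from $j$. If not, then $P_l\subseteq A$, and $e\in\Q^*$ forces $i^*>l$. In this case $Y_{P_l}=(B_i)_{i<l}$. These digits of $Y_l$ are inherited, and the others are uniform and independent of them. In all cases (D2) gives $n_k=t^\circ(k,P_k)=t(k,P_k)$.
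\end{proof}

By (D1), the fresh digits of all nodes are independent and uniform, and they generate $Y$ recursively. We now build one CAM that can run any of these systems. List the elementary tables as $t_1,\dots,t_r$, and call the system of $t_\rho$ \emph{regime} $\rho$. Regime $0$ has no digits. Let $\lambda=\lceil\log p\rceil$ and $p>\max(r,2\lambda+1)$. All asymptotic notation refers to $p\to\infty$ through the primes. We identify $\Fp$ with $\{0,\dots,p-1\}$.

For $0\le x+\lambda<p^{d+3}$, write $x+\lambda=\sum_{i\le d+2}x[i]p^i$ in base $p$. Call $x$ \emph{readable} if it lies in this range and $x[1]\le r$. Node $k$ then reads from $x$ the regime $\rho=x[1]$ and a vector $y_k(x)$ of that regime. The inherited digits are read at the positions $2,3,\dots$, and the fresh digits at the positions $-1,\dots,-n_k$. For an integer vector $y$, let $\val_k(y)$ be the sum of its coordinates, each multiplied by $p$ to the power of its position.

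For $j<k$ define a step function of $x$ as follows. It is zero if $x$ is not readable. Otherwise, compute from $y_j(x)$ the digits that $k$ inherits from $j$ in regime $x[1]$, multiply each by $p$ to the power of its position at node $k$, and sum. If $j=1$, also add $p\,x[1]$. This function is bounded by $p^{d+3}$, vanishes below $p-\lambda$, and jumps only on the grid $p^{-d-1}\mathbb Z$. Let $f_{kj}$ be its convolution with a smooth probability density supported in $[-p^{-d-2},p^{-d-2}]$. Our model is
\begin{align}\label{eq:model}
X_1=pJ+Z_1,\qquad X_k=\sum_{j<k}f_{kj}(X_j)+Z_k\quad(k\ge2),
\end{align}
where $J\in\{0,\dots,r\}$ and the standard normal variables $Z_k$ are independent. Note that $|X_k-Z_k|\le\kappa:=dp^{d+3}$.

Let $\Omega$ be the event that every $Z_k$ lies in $(-\lambda,\lambda)$, at distance more than $p^{-d-2}$ from the grid. Then $\PP(\Omega^c)=O(1/p)$. Given $J=\rho$, use the first $n_k$ digits of the fractional part of $Z_k$ as the fresh digits of node $k$, and let $Y$ be generated by them. Induction on $k$ shows that, on $\Omega$, the number $X_k$ is readable with regime $\rho$ and $y_k(X_k)=Y_k$, the smoothing has no effect at $X_k$, and
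\begin{align}\label{eq:digits}
X_k=p\rho+\val_k(Y_k)+G_k+p^{-n_k}\Theta_k .
\end{align}
Here $G_k=\lfloor Z_k\rfloor$, and $\Theta_k$ is the fractional part of $p^{n_k}Z_k$.

Write $H_\rho$ for entropy given $J=\rho$, and $\eta$ for the entropy of a standard normal variable. For a table $v$ put $\bar v(k,S)=v(k,S)-v(k,P_k)$.

\begin{lemma}\label{lem:entropy}
For each $(k,S)\in\Q$ there is a smooth additive function $f^*$ of $x_S$, depending on $p$, such that for $\rho=1,\dots,r$
\begin{align}
\inf_{f\text{ Borel}}H_\rho(X_k-f(X_S))&\ge\bar t_\rho(k,S)\log p-o(\log p),\label{eq:low}\\
H_\rho(X_k-f^*(X_S))&\le\bar t_\rho(k,S)\log p+o(\log p),\label{eq:up}\\
H_\rho(X_k\mid X_S)&\le\bar t^{\,\circ}_\rho(k,S)\log p+o(\log p),\label{eq:cond}
\end{align}
and
\begin{align}\label{eq:zero}
\eta-o(1)\le H_0(X_k\mid X_S)\le H_0(X_k-f^*(X_S))\le\eta+o(1).
\end{align}
\end{lemma}
\begin{proof}
Condition on $J=\rho$. For $\rho\ge1$ write $t=t_\rho(k,S)$ and $n=n_k$, so that $\bar t_\rho(k,S)=t-n$.

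\emph{Lower bound.} Let $R=X_k-f(X_S)$. With $\varphi$ the standard normal density, put $\psi(x)=\sup_{|s|\le\kappa}\varphi(x-s)$. Then $\psi\le1$ and $\int\psi\le1+\kappa$. The density of $X$ is at most $\prod_j\psi(x_j)$, so the density of $R$ is at most $(1+\kappa)^{d-1}$, whatever $f$ is. In particular, its entropy is well defined in $(-\infty,\infty]$, and
\begin{align*}
\PP(\Omega^c)H_\rho(R\mid\Omega^c)\ge\PP(\Omega^c)\log\frac{\PP(\Omega^c)}{(1+\kappa)^{d-1}}=-o(1).
\end{align*}
By concavity of entropy it remains to bound $H_\rho(R\mid\Omega)$ from below. By Jensen's inequality this is at least $-\log\int q^2$, where $q$ is the density of $R$ given $\Omega$.

Let $\tilde q$ be the density of $R$ when $Z$ is instead uniform on $(-\lambda,\lambda)^d$ and $X$ is defined by \eqref{eq:digits}. On this cube the Gaussian density is at most $\lambda^d$ times the uniform one, so $q\le2\lambda^d\tilde q$ for large $p$. Under the uniform law, $Y$ is distributed as in Lemma~\ref{lem:digits}, and the $G_j$ and $\Theta_j$ are uniform and independent of each other and of $Y$. Moreover, $X_S$ carries the same information as $(Y_S,G_S,\Theta_S)$. Given $(X_S,Y_k,G_k)$, the residual is uniform on an interval of length $p^{-n}$. Using an independent copy, marked by primes, we get
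\begin{align*}
\int\tilde q^{\,2}\le p^n\,\PP\Big(\big|\val_k(Y_k-Y_k')+G_k-G_k'-f(X_S)+f(X_S')\big|<p^{-n}\Big),
\end{align*}
where $Y_k-Y_k'$ is taken over the integers.

Given $X_S$ and $X_S'$, this event leaves at most two values for the integer $p^n(\val_k(Y_k-Y_k')+G_k-G_k')$. That integer is a combination of at most $d+2$ fixed, distinct powers of $p$, with integer coefficients in $(-p,p)$. Each coefficient is determined modulo $p$ by the value and the lower coefficients. So the event confines $Y_k-Y_k'$ to at most $2^{d+3}$ values, and (D4) gives $\int\tilde q^{\,2}\le2^{d+4}p^{n-t}$. Since $\log\lambda=o(\log p)$, this proves \eqref{eq:low}.

\emph{Upper bounds.} Suppose that $\E R^2\le p^{O(1)}$ and that, on $\Omega$, the variable $R$ lies in a set $\Gamma$ of Lebesgue measure at most $\mu$, where $|\log\mu|=O(\log p)$. Apply Gibbs' inequality to the average of $\mu^{-1}\one_\Gamma$ and the Cauchy density. This gives
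\begin{align}\label{eq:gibbs}
H_\rho(R)\le\PP(\Omega)\log\mu+\E[\log(1+R^2);\Omega^c]+O(1)=\log\mu+O(1),
\end{align}
because the expectation is at most $\PP(\Omega^c)\log(1+\E R^2/\PP(\Omega^c))=o(1)$. If $\Gamma$ depends on $X_S$, the same bound holds for $H_\rho(R\mid X_S)$. By \eqref{eq:digits} and (D2), it applies to $R=X_k$ with $\mu=2\lambda p^{t_\rho^\circ(k,S)-n}$. This proves \eqref{eq:cond}.

For $j\in S$ consider the step function $x\mapsto\val_k(g_j(y_j(x)))$, where $\val_k$ and the map $g_j$ from (D3) belong to regime $x[1]$. Set it to zero if $x$ is not readable or $x[1]=0$. Smooth these functions as before, and let $f^*$ be their sum, each evaluated at its own coordinate $x_j$. Over the integers, each coordinate of $Y_k-\sum_jg_j(Y_j)$ has at most $d$ possible values in each residue class. By (D3), this vector takes at most $d^{d+1}p^t$ values. Since $\val_k$ is linear, \eqref{eq:gibbs} applies to $X_k-f^*(X_S)$ with $\mu=2\lambda d^{d+1}p^{t-n}$. This proves \eqref{eq:up}.

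\emph{Regime $0$.} If all $|Z_j|<\lambda$, then $X=Z$ and $f^*(X_S)=0$. The complementary event has probability $O(e^{-\lambda^2/2})$, while $X-Z$ and $f^*$ are bounded by a power of $p$. So the second moments of all $X_j$ and of $X_k-f^*(X_S)$ tend to $1$, and their entropies are at most $\eta+o(1)$. The chain rule gives $H_0(X)=d\eta$. Hence $H_0(X_k\mid X_S)\ge H_0(X)-\sum_{j\ne k}H_0(X_j)\ge\eta-o(1)$, which proves \eqref{eq:zero}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
For $a\in(0,\infty)^r$ with $\sum_\rho a_\rho<\log p$, take $\PP(J=\rho)=a_\rho/\log p$ for $\rho\ge1$ in \eqref{eq:model}. Let $h_a$ be the resulting table of local scores. The distribution of $X$ is affine in $a$, and entropy is concave. Each entry of $h_a$ is thus an infimum of concave functions of $a$. It is finite, since it is at most $H(X_k)$ and the residual densities are uniformly bounded. A finite concave function on an open convex set is continuous, so $a\mapsto h_a$ is continuous.

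The entropy of a mixture lies between $\sum_\rho\PP(J=\rho)H_\rho$ and this average plus $H(J)$. The same holds for conditional entropies. Since $H(J)\to0$, Lemma~\ref{lem:entropy} yields
\begin{align}\label{eq:limit}
h_a=\eta+\sum_{\rho=1}^ra_\rho\bar t_\rho+o(1),
\end{align}
uniformly for $a$ in compact subsets of $(0,\infty)^r$. This holds both for $\mathcal F$ and for the class of all Borel functions. In the same way, for $e=(k,S)\in\Q^*$,
\begin{align}\label{eq:mi}
\inf_{f\text{ Borel}}H(X_k-f(X_S))-H(X_k\mid X_S)\ge\sum_\rho a_\rho(t_\rho-t_\rho^\circ)(e)-o(1)=a_e-o(1),
\end{align}
where $a_e$ is the coefficient of $t_e$.

Let $\mathcal L$ be the space of tables vanishing on $\Q_{\pi_0}$. By Lemma~\ref{lem:cone}, the linear map $\Phi(a)=\sum_\rho a_\rho\bar t_\rho$ from $\R^r$ to $\mathcal L$ is onto, and $\Phi(a^*)=\bar u$. Choose a linear right inverse $\Phi^-$ and put $a(z)=a^*+\Phi^-z$. Fix a closed ball around $0$ in $\mathcal L$ on which $a(z)\ge\frac23a^*$ coordinatewise. The continuous map
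\begin{align*}
z\mapsto z+\bar u-\bar h_{a(z)}=\Phi(a(z))-\bar h_{a(z)}
\end{align*}
sends this ball into itself for large $p$, by \eqref{eq:limit}. Brouwer's fixed point theorem gives an $a\ge\frac23a^*$ with $\bar h_a=\bar u$.

Now multiply each $X_k$ by $\sigma_k=\exp(u(k,P_k)-h_a(k,P_k))$. This adds $\log\sigma_k$ to all local scores of node $k$, and it preserves the form of the model and the left side of \eqref{eq:mi}. So (i) holds, and (ii) follows from \eqref{eq:mi} for large $p$.

For (iii), suppose that $X_k$ and $X_j$ were independent given $X_S$. Then we can represent $X_j$ as a function of $X_S$ and a uniform variable independent of $(X_k,X_S)$. Conditioning on that variable shows that $(k,S\cup\{j\})$ and $(k,S)$ have the same local score with respect to all Borel functions. By \eqref{eq:limit}, these scores differ from $u$ by $o(1)$. But $u(k,S)-u(k,S\cup\{j\})\ge2^{1-d}K-2\|w\|_\infty>0$. For large $p$ there are therefore no conditional independences. Hence the distribution is faithful to $D_0$ and is not Markov to any incomplete DAG; in particular, no $f_{kj}$ vanishes. By (ii), it does not follow an ANM with another complete DAG.
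\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Distinct orderings have distinct chains. We can therefore choose a table $w_0$ whose totals differ pairwise by at least $2d$. Let $\omega$ be the range of these totals. Take $L\ge\omega+2d$ with $L-\omega\ge(1-\varepsilon)(L+\omega)$. The tables $w_0$ and $w_0\pm L\one_e$, $e\in\Q$, all have margin at least $2d$. Realize them by Theorem~\ref{thm:univ} with a common $K$. The best chain of $w_0-L\one_e$ contains $e$, and that of $w_0+L\one_e$ avoids $e$.

(a) Suppose that the algorithm does not evaluate $e$ on the model of $w_0$. Then it returns the same DAG for both of $w_0\pm L\one_e$, although their true DAGs differ.

(b) Use the models of $w_0-L\one_e$ with $e$ uniform. Fix the random choices of the algorithm and run it on $w_0$. It evaluates at most $M$ pairs and returns a subgraph $D'$ of some $D_{\pi'}$. If $e$ is not among the evaluated pairs, then $\hat D=D'$. If also $e\notin\Q_{\pi'}$, then $\loss(\hat D)\ge\loss(D_{\pi'})\ge L-\omega$. Every complete DAG has loss at most $L+\omega$, which gives the first bound.

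For $e=(k,S)$, the true ordering lists $S$, then $k$, then the remaining nodes. Any given edge $i\to j$ therefore belongs to $D_0$ with probability at least $\frac14(1-\frac2d)+\frac1d\ge\frac14$. For each pair of nodes, $D'$ lacks at least one of the two orientations. So $\hat D$ is wrong on that pair with probability at least $\frac14-\frac MN$.

(c) The ordering step of RESIT regresses each remaining variable on the other remaining ones, removes the variable with the least dependent residual, and repeats. If the remaining nodes form an initial segment of $\pi_0$, the residual of the last one is its noise, which is independent of the regressors. By Theorem~\ref{thm:univ}(ii), every other residual has mutual information at least $1$ with its regressors. The claim follows by induction, with $d+(d-1)+\dots+2$ tests.
\end{proof}

\section{Proofs for the Other Scores}
For Theorem~\ref{thm:gauss} we switch between linear Gaussian models with common noise variances. In the following two lemmas the ordering is $(1,\dots,d)$, and $P_k$ is as before. Given $\sigma_2,\dots,\sigma_d>0$, a \emph{linear regime} is a vector $Y$ with
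\begin{align*}
Y_1=0,\qquad Y_k=\sum_{j<k}\beta_{kj}Y_j+\sigma_kZ_k,\qquad\sum_{j<k}\beta_{kj}=1\qquad(k\ge2).
\end{align*}
For $S\ne\varnothing$ put $v_Y(k,S)=\min\{\E(Y_k-\sum_{j\in S}c_jY_j)^2:\sum_jc_j=1\}$.

\begin{lemma}\label{lem:switch}
Let $Y^\rho$ be finitely many linear regimes with the same $\sigma_k$, and let $\alpha_\rho>0$ sum to one. There are Gaussian CAMs with the complete DAG and smooth nonlinear edge functions, indexed by large $\Lambda$, such that as $\Lambda\to\infty$
\begin{align*}
g(k,\varnothing)-\log\Lambda\to0,\qquad e^{2g(k,S)}\to\sum_\rho\alpha_\rho v_{Y^\rho}(k,S)\quad(S\ne\varnothing).
\end{align*}
\end{lemma}
\begin{proof}
Partition $\R$ into intervals $I_\rho$ of standard normal probability $\alpha_\rho$. For a family $c=(c^\rho)$ of numbers, take the continuous function that vanishes at $0$ and has slope $c^\rho$ on $\Lambda I_\rho$. Let $\phi[c]$ be its convolution with a fixed smooth symmetric density $\chi$ supported in $[-1,1]$. Then $\phi[c]$ is linear in $c$, and it is the identity if all $c^\rho=1$. Put $f_{kj}=\phi[\beta_{kj}]+\chi$. For large $\Lambda$ this is nonlinear: either it has two different slopes, or it is a linear function plus $\chi$. Define
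\begin{align*}
X_1=\Lambda Z_1,\qquad X_k=\sum_{j<k}f_{kj}(X_j)+\sigma_kZ_k .
\end{align*}
The functions $\phi[\beta_{kj}]$, $j<k$, sum to the identity, and their Lipschitz constants are bounded uniformly in $\Lambda$. Induction gives $|X_k-X_1|\le\Xi:=C(1+|Z_2|+\dots+|Z_d|)$, with $C$ independent of $\Lambda$. With probability tending to one, $X_1$ has distance more than $\Xi+1$ from $0$ and from the endpoints of all $\Lambda I_\rho$. On this event, $Z_1\in I_\rho$ implies $X=X^\rho$, where $X_k^\rho=\Lambda Z_1+Y_k^\rho$.

The claim for $S=\varnothing$ follows from $|X_k-X_1|\le\Xi$. For $S\ne\varnothing$, let $c_j^\rho$ be optimal weights for $Y^\rho$. The residual $X_k-\sum_{j\in S}\phi[c_j](X_j)$ is bounded by a fixed multiple of $\Xi$. On the event above, with $Z_1\in I_\rho$, it equals the optimal residual of $Y^\rho$. Dominated convergence gives the upper bound.

For the lower bound, note that $X^\rho$ is a nondegenerate Gaussian vector with
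\begin{align*}
\mathrm{Var}(X_k^\rho\mid X_S^\rho)=\min_c\Big\{\Lambda^2\Big(1-\sum_jc_j\Big)^2+\E\Big(Y^\rho_k-\sum_jc_jY^\rho_j\Big)^2\Big\}\to v_{Y^\rho}(k,S).
\end{align*}
Indeed, the minimum is at most $v_{Y^\rho}(k,S)$, so the minimizers are bounded and their sums tend to one. Fix $j\in S$. The event $F_\rho=\{X_j^\rho\in\Lambda I_\rho\}$ is determined by $X_S^\rho$, and it differs from $\{Z_1\in I_\rho,\,X=X^\rho\}$ by probability $o(1)$. For fixed $B>0$, uniformly over Borel functions $f$,
\begin{align*}
\E(X_k-f(X_S))^2&\ge\sum_\rho\E\big[\min\{(X_k^\rho-f(X_S^\rho))^2,B\};F_\rho\big]-o(1)\\
&\ge\sum_\rho\alpha_\rho\,\E\min\{v_{Y^\rho}(k,S)Z_1^2,B\}-o(1).
\end{align*}
The last step uses that the truncated squared error of a normal variable is smallest at its mean. Letting $B\to\infty$ completes the proof.
\end{proof}

We obtain linear regimes from matrices, using the scaling familiar from the flat limit of kernel matrices \citep{Bar21}. For a $d\times d$ matrix $\mathsf A$, let $\mu_{\mathsf A}(S)$ be the absolute value of the minor with rows $S$ and the first $|S|$ columns. Put $r_{\mathsf A}(k,S)=\mu_{\mathsf A}(S\cup\{k\})/\mu_{\mathsf A}(S)$.

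\begin{lemma}\label{lem:flat}
Suppose that the first column of $\mathsf A$ consists of ones and that all $\mu_{\mathsf A}(S)$ are positive. For $\delta>0$ there is a linear regime $Y$ with $\sigma_k=\delta^{k-1}r_{\mathsf A}(k,P_k)$ such that, for all $(k,S)$ with $S\ne\varnothing$,
\begin{align*}
v_Y(k,S)=\delta^{2|S|}r_{\mathsf A}(k,S)^2(1+o(1))\qquad\text{as }\delta\to0 .
\end{align*}
\end{lemma}
\begin{proof}
First consider $Y_k^*=\sum_{i\ge2}\delta^{i-1}\mathsf A_{ki}Z_i$, and let $m=|S|$. For weights summing to one, the mean squared error is $\sum_{i\ge2}\delta^{2i-2}u_i^2$, where $u_i=\mathsf A_{ki}-\sum_{j\in S}c_j\mathsf A_{ji}$. Since $\mu_{\mathsf A}(S)>0$, the numbers $u_2,\dots,u_m$ are affine coordinates for the weights. When they vanish, $|u_{m+1}|=r_{\mathsf A}(k,S)$ by the Schur complement formula. This choice gives the upper bound. It also shows that a minimizer has $u_2,\dots,u_m=O(\delta)$, and hence $|u_{m+1}|\to r_{\mathsf A}(k,S)$. So the stated expansion holds for $Y^*$.

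Let $\beta_{kj}$ be the optimal weights for $(k,P_k)$, and let $e_k$ be the corresponding residual. It is orthogonal to all $Y_i^*-Y_j^*$ with $i,j<k$. Thus $e_2,\dots,e_d$ are independent normal variables, with variances $\sigma_k^2(1+o(1))$. The vector $(Y_k^*-Y_1^*)_k$ satisfies the recursion of a linear regime with $e_k$ in place of $\sigma_kZ_k$. Replacing $e_k$ by $\sigma_kZ_k$ changes the variances of all linear combinations by a factor $1+o(1)$, uniformly in the coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
After rounding $\gamma$ down to multiples of $\tau/2$, it suffices to treat finitely many pairs $(\pi_0,\gamma)$ with accuracy $\tau/2$. Attach the number $x_j=2^j$ to node $j$. The sums $s(S)=\sum_{j\in S}x_j$ are distinct integers. Let $\mathsf A^0=(x_j^{i-1})_{j,i}$ be the Vandermonde matrix, and write $\mu$ and $r$ for its minors and their ratios.

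Let $T$ be a set with $\gamma(T)>0$, so that $2\le m:=|T|\le d-1$. Let $P\ne T$ be the initial segment of $\pi_0$ of size $m$, and put $\theta=s(T)+\zeta$ with $0<\zeta\le\frac12$. Obtain $\mathsf A^T$ from $\mathsf A^0$ by replacing the columns $m$ and $m+1$ by
\begin{align*}
\frac{x_j^m-\theta x_j^{m-1}}{s(P)-\theta}\qquad\text{and}\qquad(s(P)-\theta)\,x_j^{m-1}.
\end{align*}
This column operation has determinant $-1$, so $\mu_{\mathsf A^T}(S)=\mu(S)$ for $|S|\ne m$. Raising the last exponent of a Vandermonde determinant by one multiplies it by the sum of its variables. Hence
\begin{align*}
\mu_{\mathsf A^T}(S)=\mu(S)\,\frac{|s(S)-\theta|}{|s(P)-\theta|}>0\qquad\text{for }|S|=m .
\end{align*}
In particular $r_{\mathsf A^T}=r$ on $\Q_{\pi_0}$. The ratio $r_{\mathsf A^T}(k,S)/r(k,S)$ equals $\Gamma_T:=|s(P)-\theta|/\zeta$ if $S=T$, and it stays bounded as $\zeta\to0$ otherwise. Put $\alpha_T=(e^{2\gamma(T)}-1)/\Gamma_T^2$ and $\alpha_0=1-\sum_T\alpha_T$. As $\zeta\to0$ we have $\alpha_T\to0$ and
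\begin{align*}
\alpha_0r(k,S)^2+\sum_T\alpha_Tr_{\mathsf A^T}(k,S)^2\to e^{2\gamma(S)}r(k,S)^2 .
\end{align*}
Apply Lemma~\ref{lem:flat} to these matrices, with the nodes ordered by $\pi_0$. The resulting regimes have the same $\sigma_k$, so Lemma~\ref{lem:switch} applies. Choose first $\zeta$ small, then $\delta$ small, then $\Lambda$ large, simultaneously for all $(\pi_0,\gamma)$. This proves the first claim with
\begin{align*}
b(k,\varnothing)=\log\Lambda,\qquad b(k,S)=|S|\log\delta+\log r(k,S)\quad(S\ne\varnothing).
\end{align*}
Every ordering has the total $\log\Lambda+\binom d2\log\delta+\log\mu(V)$.

For the second claim let $m=\lfloor d/2\rfloor$. Draw a set $A$ of size $m$ uniformly, let $\pi_0$ start with $A$, and put $\gamma(S)=L\one\{|S|=m,\,S\ne A\}$. Report $b+\gamma$. Fix the random choices of the algorithm and run it, for at most $M$ evaluations, on $b+L\one\{|S|=m\}$. Its output, if there is one, is a subgraph of some $D_{\pi'}$. For all but $M+1$ sets $A$, no pair $(k,A)$ is evaluated and $\pi'$ does not start with $A$. For these sets the actual run is the same, and its score exceeds that of $D_{\pi_0}$ by at least $L-2d\tau$. Averaging over the random choices gives the bound for some $A$.
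\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resid}]
Let $\mathcal G\subseteq\Q$ contain all pairs $(k,\varnothing)$. We use secret sharing by parities. Independently for each $e=(l,A)\in\Q$ with $A\ne\varnothing$, take independent fair bits $C_0$ and $B_i,C_i$, $i\in A$. Put $B=\sum_{i\in A}B_i$ and $U=C_0+\sum_{i\in A}C_i$ modulo $2$. Let $Y_i^e=B_i+2C_i$ for $i\in A$, and $Y_j^e=C_0$ for $j\notin A\cup\{l\}$. If $e\in\mathcal G$, let $Y_l^e=2B+U$. If $e\notin\mathcal G$, let $Y_l^e=3U$ when $B=0$ and $Y_l^e=1+U$ when $B=1$. Both rules map $(B,U)$ bijectively onto $\{0,1,2,3\}$.

The families $(B,(B_i))$ and $(U,C_0,(C_i))$ are independent, and each is uniform subject to one parity constraint. Given $Y_S^e$, each bit held by node $k$ is therefore either determined or uniform, independently of its other bit. Which case occurs depends only on $e$ and $(k,S)$. For $k=l$, neither bit is determined if $A\not\subseteq S$, both are if $A\subsetneq S$, and only $B$ is if $S=A$. Hence the conditional law of $Y_k^e$ is a translate of one fixed law, which does not depend on $\mathcal G$, unless $(k,S)=e\notin\mathcal G$. In that case it is uniform on $\{0,3\}$ or on $\{1,2\}$, according to $B$.

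Number the pairs $e$ by distinct integers $\nu(e)\ge0$, and put $X_k=\sum_e4^{\nu(e)}Y_k^e+\xi_k$. Here the $\xi_k$ are independent of each other and of the bits, with a fixed smooth density supported in $[\frac14,\frac34]$. Then $X_k$ determines $\xi_k$ and all $Y_k^e$. Its least squares residual is thus the sum of the independent residuals of these terms. So the distribution returned for $(k,S)$ depends on $\mathcal G$ only through whether $(k,S)\in\mathcal G$.

If $(k,S)\in\mathcal G$, the residual is independent of $X_S$ and has a smooth, compactly supported density. The regression function is constant on each of the finitely many separated cubes that carry $X_S$, so it has a smooth extension. If $(k,S)\notin\mathcal G$, the conditional variance is not constant, and no function gives an independent residual. Thus $X$ follows an ANM with DAG $D_\pi$ if and only if $\Q_\pi\subseteq\mathcal G$. There are no conditional independences: the bit $B$ of $e=(k,S\cup\{j\})$ is a function of $X_k$ that is independent of $X_S$ and determined by $X_{S\cup\{j\}}$. This gives faithfulness and excludes incomplete DAGs.

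Finally let $m=\lfloor d/2\rfloor$. Let $\mathcal G_0$ consist of the pairs with $|S|<m$ in which $k$ exceeds all elements of $S$, and the pairs with $|S|>m$ and $k=\min(V\setminus S)$. For each of the $N'$ pairs $e=(k,S)$ with $|S|=m$, take the model with $\mathcal G=\mathcal G_0\cup\{e\}$. This set contains exactly one chain: $S$ in increasing order, then $k$, then the remaining nodes in increasing order. Different $e$ give different DAGs. The answers agree with those for $\mathcal G_0$ except at $e$. Fix the random choices of the algorithm and run it, for at most $M$ evaluations, on the answers for $\mathcal G_0$. It can be correct only if $e$ is among the evaluated pairs or is the one pair that matches its output.
\end{proof}

\end{document}
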